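# Disconnecting graphs with few integer variables: a threshold at capacity three

Claude

*Autonomous unpublished manuscript*

Oosten, Rutten and Spieksma modelled the problem of deleting vertices from an $n$-vertex graph so that no component has more than $c$ vertices. They showed that $n$ binary variables suffice when only vertices carry weights. We study the case where pairs of vertices carry weights too. For $c=2$, their polytope has a polynomial-size formulation with $2n$ binary variables. For every $c\ge3$ and every graph, a polynomial-size mixed-integer linear formulation needs $\Omega(n\log n)$ integer variables, whatever their ranges, and $O(n\log n)$ suffice. Using a recent theorem of Pelleriti and Pokutta, we extend the lower bound to semidefinite relaxations of size up to $\exp(\gamma n^{1/50})$ that represent every feasible solution and have relative error at most $\varepsilon$, where $\gamma,\varepsilon>0$ are absolute constants.

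*Keywords and Phrases:* clustering, graph partitioning, mixed-integer extended formulations, polyhedral combinatorics.

## 1 Introduction

Let $G=(V,E)$ be a graph on $n$ vertices and let $c\ge1$ be an integer, the *capacity*. Problem DG asks for a smallest set of vertices whose deletion leaves only components with at most $c$ vertices. It arises in matrix decomposition and in cell formation. OOSTEN, RUTTEN and SPIEKSMA (2007) model it with a variable for each vertex and a variable for each pair of vertices, and they study the resulting polytope $P(G,c)$.

Their Lemma 1 shows that only the $n$ vertex variables have to be declared integer. They then point out that the model also accommodates weights on edges, but they do not discuss how many integer variables this requires. We ask how far their lemma can be extended. Any reformulation is allowed, with additional variables, arbitrary real coefficients and integer variables of unbounded range.

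Questions of this type have been studied for other polytopes on $n$ vertices. HILDEBRAND, WEISMANTEL and ZENKLUSEN (2017) proved that polynomial-size formulations of the matching polytope need $\Omega(\sqrt{n/\log n})$ integer variables. The work closest to ours is that of CEVALLOS, WELTGE and ZENKLUSEN (2018), who obtained $\Omega(n/\log n)$ for the matching, cut and traveling salesman polytopes. SCHADE, SINHA and WELTGE (2024) obtained $\Omega(n/\log^2 n)$ for stable set polytopes. All these bounds are sublinear. The midpoint lemma of LUBIN, VIELMA and ZADIK (2022) can give larger bounds, but it concerns formulations that project onto a finite set itself, whereas optimization needs only the correct convex hull.

The method of CEVALLOS *et al.* (2018) turns a formulation with $k$ integer variables into an approximate linear program that is larger by a factor exponential in $k$. No such conversion can give a superlinear bound here. Indeed, $P(G,c)$ has a linear extended formulation of size $2^{O(n)}$, obtained by enumerating the deleted set and using dynamic programming over subsets. We therefore examine a single assignment of the integer variables, and show that the remaining continuous problem already contains a hard packing problem.

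We have three aims. First, we show that the number of integer variables in polynomial-size linear formulations of $P(G,c)$ is at most $2n$ for $c=2$, and is $\Theta(n\log n)$ for every $c\ge3$ and every $G$. Second, we transfer this bound to the capacitated clique partitioning polytope with $c\ge3$ and to the axial three-index assignment polytope. Third, we extend the lower bound for $P(G,c)$ to semidefinite relaxations of size up to $\exp(\gamma n^{1/50})$ with a small constant error, and we study its dependence on the number of weighted pairs. Only this third part uses the preprint of PELLERITI and POKUTTA (2026).

Section 2 contains definitions and upper bounds. Section 3 develops the polyhedral tools, section 4 proves the lower bounds, and section 5 concludes.

## 2 Formulations for DG

Formulation (DG1) of OOSTEN *et al.* (2007) has binary variables $y_i$ and $x_{ij}=x_{ji}$, subject to

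$$\begin{aligned}
x_{ij}+x_{il}-x_{jl}&\le1 &&\text{for all distinct } i,j,l\in V,\\
\textstyle\sum_{j\ne i}x_{ij}&\le c-1 &&\text{for all } i\in V,\\
y_i+y_j-x_{ij}&\le1 &&\text{for all }\{i,j\}\in E.
\end{aligned}\tag{1}$$

These are the triangle, capacity and connectivity constraints, and $y_i=1$ means that $i$ is kept. The vector $x$ is the incidence vector of a partition of $V$ into classes of at most $c$ vertices. We write $i\sim j$ if $x_{ij}=1$. Every such partition is feasible together with $y=0$. The convex hull of the binary solutions is $P(G,c)$.

For a set $J\supseteq E$ of pairs, let $P_J(G,c)$ be the projection of $P(G,c)$ onto $y$ and the variables $x_{ij}$ with $\{i,j\}\in J$. This is the relevant polytope when only the pairs in $J$ carry weights.

A *formulation of size $m$ with $k$ integer variables* consists of a set $Q\subseteq\mathbb R^\ell$, an affine map $\sigma:\mathbb R^\ell\to\mathbb R^k$, and an affine map $\pi$ to the space of the original variables. It is *linear* if $Q$ is given by equations and $m$ linear inequalities. It is *semidefinite* if $Q$ is given by equations and a linear matrix inequality of order $m$, which includes the linear case. Put

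$$X=\{\pi(q): q\in Q,\ \sigma(q)\in\mathbb Z^k\}.$$

The formulation is *exact* for a polytope $P$ if $\operatorname{conv}X=P$. It is an *$\varepsilon$-relaxation* of $P$ if

$$\text{every vertex of }P\text{ lies in }X,\qquad\text{and}\qquad X\subseteq P+\varepsilon(P-P).$$

The last condition says that the error for any linear objective is at most $\varepsilon$ times the range of that objective on $P$. This is the error measure of CEVALLOS *et al.* (2018), although they only require the vertices to lie in $\operatorname{conv}X$. An exact formulation is a $0$-relaxation.

The upper bounds use familiar devices. See VIELMA and NEMHAUSER (2011) for logarithmic encodings, and CEVALLOS *et al.* (2018) for a formulation of matchings with $O(n)$ integer variables.

**THEOREM 1.** *Let $d$ be the average degree of the graph $(V,J)$.*

*(i) $P_J(G,c)$ has an exact linear formulation of polynomial size with at most $n(2+\log_2(d+1))$ binary variables.*

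*(ii) $P(G,2)$ has an exact linear formulation of polynomial size with $2n$ binary variables.*

PROOF. (i) Keep (1), with $y$ binary and $0\le x\le1$. For each $i$, assign distinct binary words of length $\lceil\log_2(\deg_J(i)+1)\rceil$ to $i$ and its neighbours in $(V,J)$. Introduce weights $f_{ij}\ge0$ on these vertices $j$, summing to 1, and require the weighted average of the words to be a binary vector. Then exactly one $f_{ij}$ equals 1, and we say that $i$ selects $j$.

Require $x_{ij}\ge f_{ij}$ for $j\neq i$. For each pair $i,j$, also require a flow of value $x_{ij}$ from $i$ to $j$ in $(V,J)$, where the edge $\{a,b\}$ has capacity $f_{ab}+f_{ba}$. If $i$ and $j$ are joined by a path of selected pairs, the triangle inequalities force $x_{ij}=1$. Otherwise the flow forces $x_{ij}=0$. So $(x,y)$ is a binary solution of (1).

Conversely, take a binary solution of (1) and split its classes into their components in $(V,J)$. This preserves feasibility and does not change the projection. Choose a rooted spanning tree in each component, let each root select itself, and let every other vertex select its parent. The bound on the number of binary variables follows from the concavity of the logarithm.

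(ii) Use binary variables $y_i$ and $\lambda_i$, the capacity and connectivity constraints, and

$$0\le x_{ij}\le\min\{\lambda_i+\lambda_j,\ 2-\lambda_i-\lambda_j\}.$$

For fixed $y$ and $\lambda$, the feasible vectors $x$ form a possibly empty face of a bipartite matching polytope, which is integral. Every matching is compatible with some $\lambda$. □

## 3 Polyhedral results

In section 3.1 we find one assignment of the integer variables that comes close to many solutions. In section 3.2 we show that a large family of partitions into triples contains all packings of a prescribed small hypergraph. In section 3.3 we recover these packings by affine functions.

### 3.1 Properties of mixed-integer formulations

We begin with a covering lemma for the regions of MACBEATH (1952). Inequality (2) below is a weighted version of an inequality of MILMAN and PAJOR (2000). Entropy arguments for inequalities of this kind appear in HUANG *et al.* (2022).

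**LEMMA 1.** *Let $Z\subset\mathbb R^k$ be finite, with $0\in K:=\operatorname{conv}Z$. Let $S=K\cap(-K)$ and $\delta>0$. There is a linear function $f$, possibly zero, such that $\{z\in Z:f(z)\le0\}$ is covered by at most $(2+4/\delta)^k$ sets $z_0+\delta S$ with $z_0\in Z$.*

PROOF. Suppose first that $0$ lies in the relative interior of $K$. We work in the span of $K$, of dimension $j\le k$. The case $j=0$ is trivial.

The integral $\int_Ke^{-\theta\cdot x}\,dx$ tends to infinity with $\|\theta\|$. Fix a minimizer $\theta$ and let $I$ be the minimum. The gradient vanishes at $\theta$, so the density $\varphi(x)=e^{-\theta\cdot x}/I$ on $K$ has mean zero. The convolution $\psi=\varphi*\varphi$ is a log-concave density on $2K$ with mean zero, and $\psi(0)=\operatorname{vol}(S)/I^2$. Jensen's inequality and the nonnegativity of relative entropy give

$$\ln\psi(0)\ \ge\ \int\psi\ln\psi\ \ge\ \int\psi(x)\ln\bigl(2^{-j}\varphi(x/2)\bigr)\,dx\ =\ -\ln(2^jI).$$

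Hence

$$\operatorname{vol}(S)\ge2^{-j}I.\tag{2}$$

Put $f(z)=\theta\cdot z$. Choose a maximal subset $z_1,\dots,z_L$ of $\{z\in Z:f(z)\le0\}$ whose pairwise differences lie outside $\delta S$. By maximality, the sets $z_i+\delta S$ form a cover.

The sets $(z_i+\frac\delta2S)/(1+\frac\delta2)$ are pairwise disjoint subsets of $K$. Each has volume $(1+2/\delta)^{-j}\operatorname{vol}(S)$ and is symmetric about a point where $f\le0$. By the convexity of the exponential function and (2), each has $\varphi$-measure at least $(2+4/\delta)^{-j}$. So $L\le(2+4/\delta)^j$.

In general, let $\Phi$ be the smallest face of $K$ containing $0$, and apply the above to $Z\cap\Phi$. Extend $f$ linearly to $\mathbb R^k$. Then add a large multiple of a linear function that vanishes on $\Phi$ and is positive on $Z\setminus\Phi$. □

The theorem of DOIGNON (1973) states that a finite family of convex sets in $\mathbb R^k$ has a common integer point whenever every $2^k$ or fewer of them do. We use it to obtain an integer centerpoint, as in BASU and OERTEL (2017). Residue classes and averaging are also combined, for an algorithmic purpose, by DADUSH, EISENBRAND and ROTHVOSS (2022).

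**THEOREM 2.** *Let $\sigma:\mathbb R^\ell\to\mathbb R^k$ be affine, let $q_1,\dots,q_L$ satisfy $\sigma(q_i)\in\mathbb Z^k$, and let $t\ge2$ be an integer. There is a vector $\bar z\in\mathbb Z^k$ such that, for at least $(8t^2)^{-k}L$ indices $i$,*

$$\sigma\Bigl(\bigl(1-\tfrac1t\bigr)q_i+\tfrac1tq_i'\Bigr)=\bar z\qquad\text{for some }q_i'\in\operatorname{conv}\{q_1,\dots,q_L\}.$$

PROOF. Write $z_i=\sigma(q_i)$. Some coset $\Lambda$ of $t\mathbb Z^k$ contains $z_i$ for all $i$ in a set $I_0$ of at least $t^{-k}L$ indices.

Consider the sets $\operatorname{conv}\{z_i:i\in I'\}$, where $I'\subseteq I_0$ and $|I'|>(1-2^{-k})|I_0|$. Any $2^k$ such index sets have a common element. By Doignon's theorem, applied to $\Lambda$, all these convex hulls contain a common point $z^*\in\Lambda$. Consequently, every linear function $f$ satisfies $f(z_i-z^*)\le0$ for at least $2^{-k}|I_0|$ indices in $I_0$.

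Apply Lemma 1 to the points $z_i-z^*$, $i\in I_0$, with $\delta=1/(t-1)$. As $2+4/\delta\le4t$, there is an index $i_0\in I_0$ such that

$$(t-1)(z_i-z_{i_0})\in S$$

for at least $(4t)^{-k}2^{-k}|I_0|\ge(8t^2)^{-k}L$ indices $i$. For these indices, the symmetry of $S$ shows that $z^*-(t-1)(z_i-z_{i_0})$ is a convex combination of $z_1,\dots,z_L$. Let $q_i'$ be the corresponding combination of $q_1,\dots,q_L$. Then

$$\sigma\Bigl(\bigl(1-\tfrac1t\bigr)q_i+\tfrac1tq_i'\Bigr)=z_{i_0}+\frac{z^*-z_{i_0}}t.$$

The right-hand side is integral and does not depend on $i$. □

Notice that the base $8t^2$ does not depend on $k$. The decomposition of CEVALLOS *et al.* (2018) has $(kt)^{O(k)}$ pieces at accuracy $1/t$, which would cost us exactly the logarithmic factor that we want to gain.

### 3.2 Large families of partitions into triples

Let $A,B,C$ be disjoint sets of $N$ vertices each. A *triple* is an element of $A\times B\times C$. A *triple partition* is a set of $N$ pairwise disjoint triples. Throughout this subsection, $0<\beta\le1$ and $\mathcal F$ is a family of triple partitions with

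$$|\mathcal F|\ge N^{-\beta N}(N!)^2.\tag{3}$$

A set of triples is *extendable* if it is contained in a member of $\mathcal F$.

We need the theorem of PARK and PHAM (2024) in the following form. There is an absolute constant $\kappa_0$ with this property. Let $\mathcal U$ be an upward closed family of subsets of a finite set $\mathcal E$, where $|\mathcal E|\ge2$. Suppose that a random subset, containing each element independently with probability $\rho$, belongs to $\mathcal U$ with probability less than $1/2$. Then for $0<\rho'<\rho/(\kappa_0\ln|\mathcal E|)$ there is a family $\mathcal G$ of subsets of $\mathcal E$ such that every member of $\mathcal U$ contains a member of $\mathcal G$, and $\sum_{S\in\mathcal G}(\rho')^{|S|}\le1/2$.

The conditioning step in the next proof is the correlation rounding argument of RAGHAVENDRA and TAN (2012).

**LEMMA 2.** *For sufficiently large $N$ there are a set $\mathcal E$ of at least $e^{-10}N^{3-3\beta}$ triples and a family $\mathcal G$ of subsets of $\mathcal E$ such that*

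$$\sum_{S\in\mathcal G}N^{-11|S|/4}\le\tfrac12,\tag{4}$$

*and every subset of $\mathcal E$ that contains no member of $\mathcal G$ is extendable.*

PROOF. Choose a member of $\mathcal F$ uniformly at random, and list its triples in a uniformly random order $T_1,\dots,T_N$. Let

$$h_j=\operatorname{H}(T_{j+1}\mid T_1,\dots,T_j),\qquad 0\le j<N,$$

where $\operatorname{H}$ is entropy with natural logarithms. By exchangeability, $3\ln N\ge h_0\ge h_1\ge\dots\ge0$. Put $\Theta=3+\beta\ln N$. By (3) and $N!\ge(N/e)^N$,

$$\sum_jh_j=\ln(|\mathcal F|\,N!)\ge N(3\ln N-\Theta).$$

It follows that $3\ln N-h_j\le2\Theta$ for $j\le N/2$.

Let $r=\lfloor N^{2/5}\rfloor$. By telescoping over the multiples of $r$, there is a $j$ with $j+r\le N/2$ and $h_j-h_{j+r}=O(r\ln N/N)$. Given $T_1,\dots,T_j$, let $\nu$ be the conditional distribution of $(T_{j+1},\dots,T_{j+r})$. All its marginals are equal, say to $\mu$. The relative entropy of $\nu$ with respect to the product $\mu^r$ has expectation

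$$rh_j-\sum_{i=0}^{r-1}h_{j+i}\le r(h_j-h_{j+r})=O(N^{-1/5}\ln N).$$

By Markov's inequality, it exceeds $N^{-1/10}$ with probability $o(1)$. Also by Markov's inequality, $3\ln N-\operatorname{H}(\mu)>3\Theta$ has probability at most $2/3$. Fix $T_1,\dots,T_j$ so that neither event occurs.

The relative entropy is at least $-\ln\mu^r(\operatorname{supp}\nu)$, and every tuple in the support of $\nu$ is extendable. Thus $r$ independent samples from $\mu$ form an extendable set with probability $1-o(1)$.

Let $\mathcal E=\{T:\mu(T)\ge N^{-3}(\ln N)^{-2}\}$. The triples outside $\mathcal E$ have total mass at most $(\ln N)^{-2}$, so $\operatorname{H}(\mu)\le\ln|\mathcal E|+o(1)$. Hence

$$|\mathcal E|\ge N^3e^{-3\Theta-o(1)}\ge e^{-10}N^{3-3\beta}.$$

Now draw a Poisson number of samples from $\mu$, with mean $r/2$. With probability $1-o(1)$ there are at most $r$ of them, so the resulting set is still extendable with probability $1-o(1)$. It contains each triple $T$ independently with probability $1-e^{-r\mu(T)/2}$. For $T\in\mathcal E$, this is at least $\rho:=N^{-8/3}$.

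Subsets of extendable sets are extendable. So a $\rho$-random subset of $\mathcal E$ is extendable with probability $1-o(1)$. Apply the theorem of Park and Pham to the non-extendable subsets of $\mathcal E$, with $\rho'=N^{-11/4}$. □

Let $H$ be a hypergraph without isolated points, all of whose hyperedges have $\Delta\ge2$ points. A *packing* is a set of pairwise disjoint hyperedges. A *realization* of $H$ consists of the following vertices, all of them different:

- a vertex of $A$ for each point of $H$;
- for each hyperedge $e$, vertices $b_1,\dots,b_\Delta\in B$, $w_1,\dots,w_\Delta\in C$ and $a_1,\dots,a_{\Delta-1}\in A$.

For a given $e$, let $u_1,\dots,u_\Delta\in A$ represent its points in a fixed order. The *on-triples* and *off-triples* of $e$ are, respectively,

$$(u_i,b_i,w_i)\quad(1\le i\le\Delta)\qquad\text{and}\qquad(a_i,b_{i+1},w_i)\quad(1\le i<\Delta).$$

This is a path version of the usual truth-setting gadget for three-dimensional matching (see GAREY and JOHNSON, 1979). For a packing $M$, let $S(M)$ consist of the on-triples of the hyperedges in $M$ and the off-triples of all other hyperedges. The triples in $S(M)$ are pairwise disjoint.

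We find a realization by dependent random choice (see FOX and SUDAKOV, 2011). It avoids $\mathcal G$ because its distribution on disjoint triples is spread, in the sense of FRANKSTON *et al.* (2021).

**LEMMA 3.** *Let $\beta=1/(150(\Delta+1))$, let $N$ be sufficiently large in terms of $\Delta$, and let $\mathcal F$ satisfy (3). If $H$ has at most $N^{1/50}$ hyperedges, then it has a realization in which $S(M)$ is extendable for every packing $M$.*

PROOF. Take $\mathcal E$ and $\mathcal G$ from Lemma 2. Put $\delta=e^{-10}N^{-3\beta}$ and $\lambda=N^{19/20}$, so that $\delta N/2\ge\lambda$.

Call a pair $(b,w)\in B\times C$ *rich* if it lies in at least $\delta N/2$ triples of $\mathcal E$. Since $|\mathcal E|\ge\delta N^3$, there are at least $\delta N^2/2$ rich pairs. For $u\in A^\Delta$, let $L(u)$ be the set of rich pairs $(b,w)$ with $(u_i,b,w)\in\mathcal E$ for all $i$. Call $u$ *poor* if $|L(u)|<2N\lambda$.

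Choose a rich pair $(b^*,w^*)$ uniformly at random. Map the points of $H$ independently and uniformly to $\{a:(a,b^*,w^*)\in\mathcal E\}$. A given hyperedge is mapped to a given tuple $u$ with probability at most

$$|L(u)|\,(\delta N^2/2)^{-1}(\delta N/2)^{-\Delta}.$$

Summing over hyperedges and poor tuples, the probability that some hyperedge has a poor image is at most

$$N^{1/50}\cdot2N^{-1/20}(2/\delta)^{\Delta+1}=O(N^{-1/100}).$$

If this happens, we stop.

Otherwise, consider each hyperedge in turn, with image $u$. The bipartite graph $L(u)$ on $B\cup C$ has $2N$ vertices and at least $2N\lambda$ edges. It therefore has a nonempty subgraph of minimum degree at least $\lambda$. Fix such a subgraph and choose $b_1$ uniformly among its vertices in $B$. Continue with a random walk $b_1,w_1,b_2,\dots,b_\Delta,w_\Delta$ in the subgraph. Finally, choose each $a_i$ uniformly subject to $(a_i,b_{i+1},w_i)\in\mathcal E$. All on-triples and off-triples then belong to $\mathcal E$.

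After $(b^*,w^*)$, we choose at most $4\Delta N^{1/50}$ vertices. Given the earlier choices, each is uniform on a set of size at least $\lambda$. Hence two of them coincide with probability $o(1)$.

Let $S\in\mathcal G$ consist of pairwise disjoint triples. There are at most $2\Delta N^{1/50}$ positions for on-triples and off-triples. Assigning the triples of $S$ to positions prescribes the outcomes of $3|S|$ different choices. So the probability that all triples of $S$ are produced is at most

$$\bigl(2\Delta N^{1/50}\lambda^{-3}\bigr)^{|S|}\le N^{-11|S|/4}.$$

By (4), with probability at least $1/2-o(1)$ we obtain a realization that contains no such $S$. As $S(M)$ consists of pairwise disjoint triples, it then contains no member of $\mathcal G$. Hence it is extendable. □

### 3.3 Ties with packing polytopes

Fix a realization of $H$. Write

$$\tau(w;i,j)=1-x_{wi}-x_{wj}+x_{ij}$$

for the slack of a triangle inequality. With each hyperedge $e$ we associate the affine function

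$$g_e(x)=x_{u_\Delta b_\Delta}-\sum_{i=1}^{\Delta-1}\Bigl(\tau(w_i;u_i,b_{i+1})+\tau(w_i;b_i,b_{i+1})+x_{w_iu_{i+1}}\Bigr).$$

Let $g=(g_e)_e$, and let $\chi^M$ be the incidence vector of $M$.

**LEMMA 4.** *(i) If $x$ is the incidence vector of a triple partition containing $S(M)$, then $g(x)=\chi^M$.*

*(ii) If $x$ is the incidence vector of any partition of $A\cup B\cup C$, then $g_e(x)$ is an integer in $[1-5\Delta,1]$. If moreover $g_e(x)=1$, then $u_i\sim b_i$ for all $i$.*

PROOF. (i) For $i<\Delta$, the class of $w_i$ is $\{u_i,b_i,w_i\}$ if $e\in M$, and $\{a_i,b_{i+1},w_i\}$ otherwise. In both cases the three terms with index $i$ vanish. Furthermore, $u_\Delta\sim b_\Delta$ if and only if $e\in M$.

(ii) Each slack lies in $\{0,1,2\}$, which gives the range. If $g_e(x)=1$, then $u_\Delta\sim b_\Delta$ and all terms in the sum vanish. Suppose that $u_{i+1}\sim b_{i+1}$. From $x_{w_iu_{i+1}}=0$ we get $w_i\not\sim b_{i+1}$. The two vanishing slacks now force $w_i\sim u_i$ and $w_i\sim b_i$. So $u_i\sim b_i$, and the claim follows by downward induction. □

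## 4 Lower bounds

### 4.1 Exact formulations

Let $P^{\rm tri}_N$ be the convex hull of the incidence vectors $x$ of all triple partitions, and let $P^{\rm mat}_s$ be the matching polytope of the complete graph $K_s$. We use Theorem 1.2 of SINHA (2018). It gives an absolute constant $0<\alpha<1$ such that, for $2/s\le\delta\le1$, every extended formulation of a polytope $Y$ with

$$P_s^{\rm mat}\subseteq Y\subseteq(1+\delta)P_s^{\rm mat}$$

has at least $\binom{s}{\alpha/\delta}$ inequalities.

**THEOREM 3.** *For every positive integer $D$ there is a $\kappa>0$ such that, for all sufficiently large $N$, every exact linear formulation of $P_N^{\rm tri}$ of size at most $N^D$ has at least $\kappa N\ln N$ integer variables.*

PROOF. Put

$$r=100(D+1),\qquad\delta=\alpha/r,\qquad t=\lceil15/\delta^2\rceil,\qquad\beta=1/450.$$

Suppose that a formulation $(Q,\sigma,\pi)$ of size $m\le N^D$ has $k\le\beta N\ln N/\ln(8t^2)$ integer variables.

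For each triple partition, choose a preimage in $Q$ on which $\sigma$ is integral. Apply Theorem 2 to these points, and put

$$R=\pi\bigl(Q\cap\sigma^{-1}(\bar z)\bigr)\subseteq P_N^{\rm tri}.$$

We obtain a family $\mathcal F$ satisfying (3) such that, for each of its incidence vectors $v$,

$$\bigl(1-\tfrac1t\bigr)v+\tfrac1tv'\in R\qquad\text{for some }v'\in P_N^{\rm tri}.\tag{5}$$

Apply Lemma 3 with $\Delta=2$ and $H=K_s$, where $s=\lfloor N^{1/100}\rfloor$. Let $\eta=10/t$. Let $Y$ be the set of vectors $\xi$ that satisfy the degree constraints of $P_s^{\rm mat}$ and

$$0\le\xi\le g(x)+\eta\mathbf1\qquad\text{for some }x\in R.$$

This is a polytope with an extended formulation of at most $m+s^2$ inequalities.

For every matching $M$, Lemmas 3 and 4 give a member $v$ of $\mathcal F$ with $g(v)=\chi^M$. The range of each $g_e$ has length at most 10. So the point (5) satisfies $g\ge\chi^M-\eta\mathbf1$. Hence $P_s^{\rm mat}\subseteq Y$.

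In a triple partition, a vertex of $A$ shares its class with only one vertex of $B$. By Lemma 4(ii), the edges $e$ with $g_e=1$ therefore form a matching, and $g_e\le0$ for all other edges. By convexity, for every $x\in R$ there is a $\zeta\in P_s^{\rm mat}$ with $g(x)\le\zeta$.

Now let $\xi\in Y$, and let $U$ be a set of $2j+1\ge3$ vertices of $K_s$. The degree constraints and the inequality $\xi\le\zeta+\eta\mathbf1$ give

$$\sum_{e\subseteq U}\xi_e\ \le\ j+\min\bigl\{\tfrac12,\ \eta j(2j+1)\bigr\}\ \le\ j\Bigl(1+\min\bigl\{\tfrac1{2j},\,3\eta j\bigr\}\Bigr)\ \le\ j\bigl(1+\sqrt{3\eta/2}\bigr)\ \le\ j(1+\delta).$$

By the description of $P_s^{\rm mat}$ due to EDMONDS (1965), it follows that $Y\subseteq(1+\delta)P_s^{\rm mat}$. Sinha's theorem yields

$$m+s^2\ge\binom sr=\Omega(N^{D+1}),$$

a contradiction for large $N$. We may therefore take $\kappa=\beta/\ln(8t^2)$. □

**COROLLARY 1.** *Fix a positive integer $D$. For every graph $G$ on $n$ vertices and every $c\ge3$, an exact linear formulation of $P(G,c)$ of size at most $n^D$ has $\Omega(n\log n)$ integer variables. The implied constant and the threshold on $n$ depend only on $D$. By Theorem 1, the order $n\log n$ is attained in polynomial size.*

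PROOF. Let $N=\lfloor n/3\rfloor$ and choose disjoint sets $A,B,C\subseteq V$ of size $N$. Consider the face of $P(G,c)$ on which $y=0$, and on which $x_{ij}=0$ unless $i$ and $j$ lie in two different sets among $A,B,C$. On this face $\sum x_{ij}\le3N$, and the binary solutions attaining equality are exactly the triple partitions. So $P_N^{\rm tri}$ is a face of $P(G,c)$, up to zero coordinates.

Adding the equations of a face to an exact formulation gives an exact formulation of that face. Since $n^D\le N^{D+1}$ for large $n$, Theorem 3 applies. □

**COROLLARY 2.** *For exact linear formulations of polynomial size, $\Theta(n\log n)$ integer variables are necessary and sufficient for*

*(i) the capacitated clique partitioning polytope on $n$ vertices with any capacity $c\ge3$;*

*(ii) the axial three-index assignment polytope of order $n$.*

PROOF. The first polytope is the face $y=0$ of $P(G,c)$ and has $P^{\rm tri}_{\lfloor n/3\rfloor}$ as a face. The second is the convex hull of the triple partitions with one variable per triple, so it projects linearly onto $P_n^{\rm tri}$. For its upper bound, encode the triple containing each vertex of $A$ by $\lceil2\log_2n\rceil$ bits, as in the proof of Theorem 1. □

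### 4.2 Relaxations and the influence of the density

Let $\operatorname{STAB}(\Gamma)$ be the stable set polytope of a graph $\Gamma$. We use Main Theorem 4 of PELLERITI and POKUTTA (2026) with approximation factor 2. It gives constants $\Delta\ge2$ and $\gamma_0>0$ such that, for every sufficiently large $s$, some graph $\Gamma_s$ with $s$ vertices and maximum degree at most $\Delta$ has the following property. If a set $Y$ satisfies

$$\operatorname{STAB}(\Gamma_s)\subseteq Y\subseteq2\operatorname{STAB}(\Gamma_s),$$

then every semidefinite formulation of $Y$ without integer variables has size at least $e^{\gamma_0s}$.

**THEOREM 4.** *There are absolute constants $\varepsilon,\gamma,\kappa>0$ and $N_0$ with the following property. Let $c\ge3$ and $N\ge N_0$, and let $(V,J)$ contain $p\ge1$ vertex-disjoint cliques with $3N$ vertices each. Then every linear or semidefinite $\varepsilon$-relaxation of $P_J(G,c)$ of size at most $\exp(\gamma N^{1/50})$ has at least $\kappa pN\ln N$ integer variables.*

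PROOF. Write $P=P_J(G,c)$ and put

$$t=12\Delta(\Delta+1),\quad\varepsilon=\frac1t,\quad\beta=\frac1{150(\Delta+1)},\quad\kappa=\frac{\beta}{\ln(8t^2)},\quad\gamma=\frac{\gamma_0}2.$$

Consider an $\varepsilon$-relaxation of size $m$ with $k\le\kappa pN\ln N$ integer variables.

Split each clique into three sets of size $N$. Choose a triple partition in every clique, make all other vertices singletons, and set $y=0$. This gives $(N!)^{2p}$ vertices of $P$. Each has a preimage in $Q$ on which $\sigma$ is integral. By Theorem 2, there is a set

$$R=\pi\bigl(Q\cap\sigma^{-1}(\bar z)\bigr)\subseteq P+\varepsilon(P-P)$$

that contains a point $(1-1/t)v+v'/t$ with $v'\in P$ for a fraction at least $N^{-\beta pN}$ of these vertices $v$. The number of such vertices is at most the product, over the $p$ cliques, of the numbers of their different restrictions. So on some clique these restrictions form a family $\mathcal F$ satisfying (3). From now on we use only pairs within this clique, all of which belong to $J$.

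Let $s=\lfloor N^{1/50}\rfloor$. For each vertex of $\Gamma_s$, form a hyperedge from its incident edges, and add private points until it has $\Delta$ points. The packings of the resulting hypergraph $H$ are the stable sets of $\Gamma_s$, and each point lies in at most two hyperedges. Realize $H$ by Lemma 3.

If a point $u$ lies in a hyperedge $e$, let $b(e,u)$ be the vertex of $B$ in the on-triple of $e$ through $u$. Define

$$\tilde g_e(x)=g_e(x)-\sum_{e'\ne e}\ \sum_{u\in e\cap e'}x_{b(e,u)\,b(e',u)}.$$

On triple partitions, $\tilde g_e=g_e$. On arbitrary partitions, $\tilde g_e$ is an integer in $[1-6\Delta,1]$.

Suppose that $\tilde g_e=\tilde g_{e'}=1$ on a partition, where $e\neq e'$ and $u\in e\cap e'$. Then $g_e=g_{e'}=1$, and Lemma 4 gives $b(e,u)\sim u\sim b(e',u)$. This contradicts $\tilde g_e=1$. So the hyperedges with $\tilde g_e=1$ form a packing. By convexity, for every point of $R$ there is a $\zeta\in\operatorname{STAB}(\Gamma_s)$ with

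$$\tilde g\le\zeta+6\Delta\varepsilon\mathbf1.\tag{6}$$

Let $Y$ be the set of vectors $\xi$ such that

$$0\le\xi\le\tilde g+(6\Delta/t)\mathbf1\qquad\text{at some point of }R.$$

It has a semidefinite formulation of size $m+2s$ without integer variables. For every stable set $M$, Lemmas 3 and 4 give a point of $R$ with $\tilde g\ge\chi^M-(6\Delta/t)\mathbf1$. Hence $\operatorname{STAB}(\Gamma_s)\subseteq Y$.

On the other hand, $6\Delta\varepsilon+6\Delta/t=1/(\Delta+1)$, and $\operatorname{STAB}(\Gamma_s)$ is down-closed. So (6) gives

$$Y\subseteq\operatorname{STAB}(\Gamma_s)+\Bigl[0,\frac1{\Delta+1}\Bigr]^s\subseteq2\operatorname{STAB}(\Gamma_s),$$

where the last inclusion holds because $\Gamma_s$ is $(\Delta+1)$-colourable. It follows that $m+2s\ge e^{\gamma_0s}$, and so $m>\exp(\gamma N^{1/50})$ for large $N$. □

**COROLLARY 3.** *Let $c\ge3$. There are absolute constants $\varepsilon,\gamma'>0$ such that the following hold for linear and for semidefinite $\varepsilon$-relaxations.*

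*(i) For every graph $G$, an $\varepsilon$-relaxation of $P(G,c)$ of size at most $\exp(\gamma'n^{1/50})$ has $\Omega(n\log n)$ integer variables.*

*(ii) Let $G$ be a disjoint union of cliques on $d+1$ vertices, where $3$ divides $d+1$ and $d\ge(\ln n)^{51}$. Then $\Theta(n\log d)$ integer variables are necessary and sufficient for a polynomial-size $\varepsilon$-relaxation of $P_E(G,c)$.*

PROOF. For (i), let $J$ contain all pairs, and take $p=1$ and $N=\lfloor n/3\rfloor$. For (ii), take $N=(d+1)/3$ and $p=n/(d+1)$. Then $\exp(\gamma N^{1/50})$ grows faster than every polynomial in $n$. Theorem 1 gives the upper bound. □

## 5 Conclusions and summary

With weights on the vertices only, problem DG has a polynomial-size formulation with $n$ binary variables for every capacity. We have shown how far this extends to weights on pairs. A linear number of integer variables remains sufficient for $c=2$. From $c=3$ on, polynomial-size linear formulations of $P(G,c)$ need $\Theta(n\log n)$ integer variables, for every graph.

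By the theorem of Pelleriti and Pokutta, the lower bound persists for semidefinite relaxations of size up to $\exp(\gamma' n^{1/50})$ with a small constant error. If only the edges of $G$ are weighted, $O(n\log(d+2))$ binary variables suffice at average degree $d$. This order is optimal for the graphs in Corollary 3(ii).

We have not tried to optimize the constants or the exponent $1/50$. The leading constant of $n\log n$, as a function of $c$, remains open.
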